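\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The exact authority limit of constrained residual reinforcement learning in local trajectory tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much authority a learning agent can be given when it rescales the feedback action of a base controller by a factor in $[1-\beta,1+\beta]$ and tracking must stay safe whatever it learns. Our condition is necessary and sufficient over all base controllers, including nonlinear and history-dependent ones. We consider a known, smooth, sampled plant with measured state and independent inputs, and a compact family of references that are known in advance and need not be periodic. The constraint $\beta$ may vary continuously with the reference and the state. Safety means uniform local exponential tracking. We prove that it is achievable exactly when, for every invariant family of open-loop modes, the sum of the Lyapunov exponents is less than the time average of $\log(1/\beta)$ multiplied by the number of input directions acting on that family. The same quantities give the best guaranteed convergence rate, which linear feedback with finite preview approaches. For fully actuated frictionless mechanisms with sampling period $h$, the limit on a constant $\beta$ is $1-h\chi+O(h^2)$, with $\chi$ the largest Lyapunov exponent. We also obtain the exact threshold for uniform mean-square stabilization of linear time-varying plants of this class under an i.i.d.\ scalar input gain.
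\end{abstract}

\begin{IEEEkeywords}
mechatronics, motion control, reinforcement learning, fundamental limitations, Lyapunov exponents.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{earning} on a running machine is acceptable only if the learner cannot destabilize it. Residual reinforcement learning keeps a conventional controller in the loop and lets an agent correct its output \cite{johannink,silver}. Staessens, Lefebvre and Crevecoeur \cite{staessens} turned this into a safety mechanism, called constrained residual reinforcement learning (CRRL). In its relative form, the correction is limited to a fraction $\beta$ of the base action. We call $\beta$ the \emph{authority} of the agent. They gave sufficient conditions for bounded tracking errors under a PI speed controller, and found on a slider-crank that a larger $\beta$ permits a larger improvement. They motivated the relative form by non-cyclic processes, and proposed state-dependent constraints as the next step.

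Recent architectures do vary the authority online, through alignment gates \cite{jayasinghe} or a bound derived from a stability certificate of the base loop \cite{kim}. A certificate of this kind is a sufficient condition for one base controller. When it rejects a constraint, the designer cannot tell whether the analysis, the controller or the machine is responsible. This raises the question of which constraints \emph{any} base controller can make safe.

Partial answers come from networked control, where an uncertain input gain also appears. For a single-input linear time-invariant plant, quadratic stabilization is possible exactly when $\beta$ is below the reciprocal of the product of the moduli of the unstable eigenvalues \cite{eliamitter,fuxie}. A multi-input version holds if the uncertainty can be allocated freely among the channels \cite{qiu}. For scalar plants, the limit over all causal controllers is the zero-error control capacity \cite{ranade}. Random gains lead to a modified Riccati equation with analogous thresholds \cite{sinopoli,elia,schenato}.

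A machine that follows a motion, however, has time-varying linearized dynamics. The closest results in that setting concern random gains. Diwadkar and Vaidya \cite{diwadkar} derived a necessary condition involving the sum of the positive Lyapunov exponents, and Vaidya and Elia \cite{vaidya} derived such conditions for nonlinear plants. The exact condition in \cite{diwadkar} requires an invertible input matrix, which excludes mechanisms with position and velocity states. For several inputs, the form of a tighter condition is left open in \cite[Remark~15]{diwadkar}.

In this paper we find the exact limit for local exponential tracking, for a known plant with measured state and references known in advance. Necessity follows from a determinant identity, refining the argument of \cite{diwadkar}. The difficulty is sufficiency. Without periodicity there is no algebraic Riccati equation to solve, the dominant directions of the Riccati recursion can keep changing, and the number of inputs acting on them is discontinuous. We construct a potential function that inspects these directions only across a large spectral gap. Our contributions are the following.
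\begin{itemize}
\item A formula for the best local convergence rate that any base controller can guarantee against all residual agents, and a linear design that approaches it (Theorem~\ref{th:main}).
\item A description of all safe continuous state-dependent constraints by inequalities that are linear in $\log\beta$ (Theorem~\ref{th:modes}).
\item The limit under fast sampling, to first order, for fully actuated mechanisms under a friction assumption and for instantaneously controllable single-input plants (Theorem~\ref{th:mech}).
\item For linear time-varying plants, a global version and the exact uniform mean-square threshold in the model of \cite{diwadkar} (Theorem~\ref{th:linear}).
\end{itemize}

\section{Methodology}

\subsection{Tracking a family of references}\label{sec:setting}

Let $\Omega$ be a compact metric space and $\theta:\Omega\to\Omega$ a homeomorphism. A point $\omega$ specifies a reference motion and the current position in it. The map $\theta$ advances it by one sample, and we write $\omega_t=\theta^t\omega$. A set point corresponds to a single point, a cyclic process to a finite cycle or a circle rotation, and arbitrary concatenations of motion primitives to a shift space.

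The tracking error $e_t\in\R^n$ obeys
\begin{equation}\label{eq:plant}
e_{t+1}=F(\omega_t,e_t,a_t),\qquad F(\omega,0,0)=0,
\end{equation}
where $a_t\in\R^m$ is the deviation from the feedforward input that generates the reference. Set
\[
A(\omega)=\partial_eF(\omega,0,0),\qquad B(\omega)=\partial_aF(\omega,0,0).
\]
\emph{Throughout, $F$ and its first derivatives in $(e,a)$ are jointly continuous, $A(\omega)$ is invertible, and $B(\omega)$ has rank $m$.} Invertibility is automatic for a sampled differential equation. We do not assume controllability or an exponential dichotomy. We write $\|x\|_P^2=x^\top Px$ and $z^+=\max(z,0)$.

\subsection{Constrained Residual Reinforcement Learning}

\subsubsection{Relative constraint}
The base controller chooses $u_t$. The agent then chooses $\pi_t\in[-1,1]$, and the plant receives
\begin{equation}\label{eq:crrl}
a_t=\bigl(1+\beta(\omega_t,e_t)\pi_t\bigr)u_t,
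\end{equation}
where $\beta:\Omega\times\R^n\to(0,1]$ is continuous. For constant $\beta$ this is the relative law of \cite{staessens}, applied to the feedback action. We abbreviate
\[
\beta(\omega)=\beta(\omega,0),\qquad \ell(\omega)=\log\bigl(1/\beta(\omega)\bigr)\ge0 .
\]

\subsubsection{Safety}
A \emph{base controller} is any rule that determines $u_t$ from $t$, $\omega$, $e_0,\dots,e_t$ and $\pi_0,\dots,\pi_{t-1}$. It need not be linear or continuous.

\begin{definition}\label{def:safe}
A base controller \emph{guarantees the rate} $\gamma\in\R$ if there are $C,\delta>0$ such that
\begin{equation}\label{eq:rate}
\|e_t\|+\|u_t\|\le C\mathrm{e}^{\gamma t}\|e_0\|
\end{equation}
for all $t\ge0$, $\omega\in\Omega$, $\|e_0\|\le\delta$ and all sequences $(\pi_t)$. The constraint $\beta$ is \emph{admissible} if some base controller guarantees a negative rate.
\end{definition}

Since every sequence $(\pi_t)$ is allowed, this covers every learning algorithm, during exploration and after it.

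\subsubsection{Authority exponent}
We regard a subspace $W\subset\R^n$ as a set of linear functionals $\xi^\top e$ of the error. Without feedback, the linearized plant conserves $\xi_t^\top e_t$ when $\xi_{t+1}=A(\omega_t)^{-\top}\xi_t$. Let $X_k$ be the compact space of pairs $(\omega,W)$ with $\dim W=k$, and define
\[
T(\omega,W)=(\theta\omega,W'),\qquad W'=A(\omega)^{-\top}W .
\]
Let $\Delta(\omega,W)$ be the factor by which $A(\omega)^\top:W'\to W$ multiplies $k$-dimensional volume, and let
\begin{align}
r(\omega,W)&=\dim\bigl(B(\omega)^\top W'\bigr),\\
\varphi(\omega,W)&=\log\Delta(\omega,W)-r(\omega,W)\,\ell(\omega).
\end{align}
Thus $\Delta$ is the open-loop expansion of the error coordinates seen by $W$, and $r$ counts the input directions that affect them. The \emph{authority exponent} is
\begin{equation}\label{eq:Gamma}
\Gamma(\beta)=\max_{1\le k\le n}\ \max_{\nu}\ \frac1k\int\varphi\,d\nu,
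\end{equation}
where $\nu$ ranges over the $T$-invariant probability measures on $X_k$. The maximum exists by Lemma~\ref{lem:opt} in Appendix~\ref{app:erg}. No controller appears in this definition.

\subsubsection{Base controller design}
Write $A,B,\beta$ for their values at $\omega$. For $P\succ0$ define
\begin{align}
K_\omega(P)&=(B^\top PB)^{-1}B^\top PA,\\
\cR_\omega(P)&=A^\top PA-(1-\beta^2)A^\top PB\,K_\omega(P).\label{eq:ric}
\end{align}
This is the homogeneous part of the modified Riccati map of \cite{sinopoli,schenato}, with loss probability $\beta^2$. Given $\rho>0$ and a horizon $N$, compute
\begin{equation}\label{eq:Q}
Q_1=I,\qquad Q_{j+1}(\omega)=I+\rho^{-2}\cR_\omega\bigl(Q_j(\theta\omega)\bigr),
\end{equation}
and apply
\begin{equation}\label{eq:ctrl}
u_t=-K_{\omega_t}\bigl(Q_N(\omega_{t+1})\bigr)e_t .
\end{equation}
This feedback uses $A$, $B$ and $\beta$ at the $N$ samples $\omega_t,\dots,\omega_{t+N-1}$ only. It defines the input metric $S(\omega)=B(\omega)^\top Q_N(\theta\omega)B(\omega)$.

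\subsection{Exact tracking guarantees over all base controllers}

Our main result identifies $\Gamma(\beta)$ as the best guaranteed rate.

\begin{theorem}\label{th:main}
Consider \eqref{eq:plant} and \eqref{eq:crrl} under the assumptions of Section~\ref{sec:setting}.
\begin{enumerate}
\item[(a)] No base controller guarantees a rate $\gamma<\Gamma(\beta)$.
\item[(b)] If $\Gamma(\beta)<\gamma<0$, then \eqref{eq:ctrl} guarantees the rate $\gamma$ for suitable $\rho$ and $N$. Moreover, there are $C,\delta>0$ with the following property. If
\begin{gather*}
e_{t+1}=F(\omega_t,e_t,u_t+v_t)+w_t,\\
\|v_t\|_{S(\omega_t)}\le\beta(\omega_t,e_t)\|u_t\|_{S(\omega_t)},
\end{gather*}
$\|e_0\|\le\delta$ and $\sup_j\|w_j\|\le\delta$, then
\begin{equation}\label{eq:iss}
\|e_t\|\le C\mathrm{e}^{\gamma t}\|e_0\|+C\sup_j\|w_j\| .
\end{equation}
\end{enumerate}
In particular, $\beta$ is admissible if and only if $\Gamma(\beta)<0$.
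\end{theorem}
\noindent The proof is in Appendices~\ref{app:ric} and~\ref{app:main}.

Part (a) needs only an agent that switches one multiplier between two values. In part (b) the agent may also change the direction of the input, and $w_t$ accounts for small disturbances or a small absolute residual.

The condition can be expressed through Lyapunov exponents. For a $\theta$-ergodic probability measure $\mu$, let $\lambda_1>\dots>\lambda_p$ be the distinct Lyapunov exponents of $A$. Let $E_i(\omega)$ be the Oseledets space on which products of $A^{-\top}$ have exponent $-\lambda_i$ (Appendix~\ref{app:erg}). A \emph{mode family} consists of such a $\mu$ and measurable subspaces
\[
W(\omega)=\textstyle\bigoplus_i W_i(\omega)\ne\{0\},\qquad W_i(\omega)\subset E_i(\omega),
\]
with $A(\omega)^{-\top}W_i(\omega)=W_i(\theta\omega)$ almost everywhere. The dimensions are constant by ergodicity. Put
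\[
\Lambda_W=\textstyle\sum_i\lambda_i\dim W_i,\qquad r_W(\omega)=r(\omega,W(\omega)).
\]

\begin{theorem}\label{th:modes}
Under the same assumptions,
\begin{equation}\label{eq:modes}
\Gamma(\beta)=\max_{(\mu,W)}\frac{\Lambda_W-\int r_W\,\ell\,d\mu}{\dim W},
\end{equation}
with the maximum over all mode families. Hence $\beta$ is admissible if and only if every mode family satisfies
\begin{equation}\label{eq:budget}
\int r_W(\omega)\log\frac1{\beta(\omega)}\,d\mu(\omega)>\Lambda_W .
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:modes}.

If the exponents of $\mu$ are simple, there are just $2^n-1$ families over $\mu$, one for each nonempty set of Oseledets directions. If $\Omega$ is a finite cycle, the families correspond to the nonzero invariant subspaces of the transposed monodromy matrix.

Let $\beta^*$ be the supremum of the admissible constants, or $0$ if there are none. By \eqref{eq:budget},
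\begin{equation}\label{eq:betastar}
\log\frac1{\beta^*}=\sup_{(\mu,W)}\frac{\Lambda_W^+}{\int r_W\,d\mu}.
\end{equation}
A quotient with zero denominator is read as $+\infty$ if $\Lambda_W\ge0$ and as $0$ otherwise. For a controllable single-input plant at a set point, $r_W=1$, and \eqref{eq:betastar} is the threshold of \cite{eliamitter,fuxie}.

\section{Results and Discussion}

\subsection{Mechanical systems}

Consider a continuous-time plant whose references form a continuous flow $\theta_s$ on $\Omega$. Its linearization is
\[
\dot e=\cA(\theta_s\omega)e+\cB(\theta_s\omega)a,
\]
with $\cA,\cB$ continuous. The input $a$ is held over samples of length $h$, so that $\theta=\theta_h$. In this subsection Lyapunov exponents are measured per unit time. We treat two classes.

\emph{(i) Full actuation.} The plant is a Lagrangian mechanism with smooth inertia $M(q)\succ0$, a smooth potential and one torque input per coordinate. The friction torque is $d\,M(q)\dot q$ with a constant $d\ge0$. With one degree of freedom, as in a slider-crank, any $C^1$ friction torque that is nondecreasing in $\dot q$ is allowed. Let $\chi(\mu)$ be the positive part of the largest exponent.

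\emph{(ii) One actuator.} Here $m=1$. Let $b_0=\cB$ and $b_{j+1}=\dot b_j-\cA b_j$, with derivatives along the flow. We require that $b_0,\dots,b_{n-1}$ exist, are continuous and are linearly independent everywhere on $\Omega$. This is the instantaneous controllability condition of \cite{silverman}. Let $\chi(\mu)$ be the sum of the positive exponents, with multiplicity.

\begin{theorem}\label{th:mech}
For a plant of class (i) or (ii) there are $C,h_0>0$, independent of $\beta$, such that the following holds for $h\le h_0$. If $\beta$ is admissible, then $\int\ell\,d\mu\ge h\chi(\mu)$ for every ergodic $\mu$. Conversely, $\beta$ is admissible if every ergodic $\mu$ satisfies
\begin{equation}\label{eq:mech}
\int\ell\,d\mu>h\chi(\mu)+Ch\max_\Omega\ell .
\end{equation}
In particular, with $\chi^*=\sup_\mu\chi(\mu)$, which does not depend on $h$,
\begin{equation}\label{eq:first}
\beta^*=1-h\chi^*+O(h^2).
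\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:modes}.

A fully actuated mechanism of class (i) is therefore limited by its fastest instability, whereas a single motor has to counter all instabilities together. In both classes the limit tends to one under fast sampling. A much smaller usable $\beta$ must then come from the chosen base controller or from requirements beyond local stability.

\subsection{What state-dependent constraints can gain}

The inequalities \eqref{eq:budget} are linear in $\ell$. Maximizing a weighted average of $\log\beta$ over admissible constraints is thus a linear program, in general an infinite-dimensional one. Suppose that $\Omega$ has a single ergodic measure and every $r_W$ is constant. Then only the geometric mean of $\beta$ matters. State dependence can move authority to the part of the motion where the agent needs it, but cannot raise the limit on this mean.

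When the ranks vary, the mean can be raised. Take a single ergodic measure, $A=\diag(\alpha_1,\alpha_2)$ with $\alpha_1>\alpha_2>1$, and one input. Let $U_i\subset\Omega$ be the set where the $i$th entry of $B$ is nonzero. The three mode families give
\[
\int_{U_i}\ell\,d\mu>\log\alpha_i\ \ (i=1,2),\qquad \int\ell\,d\mu>\log(\alpha_1\alpha_2).
\]
For example, let $A=\diag(4,2)$, with $B=(1,0)^\top$ at even samples and $B=(0,1)^\top$ at odd ones. The admissible constraints are exactly those with
\[
\beta_{\rm even}<\tfrac1{16},\qquad \beta_{\rm odd}<\tfrac14 .
\]
The limit is $1/16$ for a constant constraint and $1/8$ for the geometric mean of a varying one. This plant is uniformly controllable, and the sum of its exponents would suggest $\beta^*=1/8$. So Lyapunov exponents and controllability do not determine the limit, even with one input.

\subsection{Feedforward and random exploration on linear plants}

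In the experiments of \cite{staessens} the agent scales the entire torque, and its early actions are nearly uniformly random. For linear plants, $\Gamma$ governs both situations.

\begin{theorem}\label{th:linear}
In addition to the assumptions of Section~\ref{sec:setting}, let $F=A(\omega)e+B(\omega)a$, and let $\gamma<0$.
\begin{enumerate}
\item[(a)] Let $\beta$ depend only on $\omega$, and let the agent also scale a bounded feedforward input $u^{\rm r}$, so that
\[
a_t=u_t+\beta(\omega_t)\pi_t\bigl(u_t+u^{\rm r}(\omega_t)\bigr).
\]
If $\gamma>\Gamma(\beta)$, some base controller ensures $\|e_t\|\le C\mathrm{e}^{\gamma t}\|e_0\|+C$ for some $C$ and all $t,\omega,e_0,(\pi_t)$. If $\gamma<\Gamma(\beta)$, none does.
\item[(b)] Let $a_t=\kappa_tu_t$, where the scalars $\kappa_t$ are i.i.d.\ with mean $\bar\kappa$ and variance $\sigma^2\in(0,\infty)$, and $u_t$ is a measurable function of the past. Put $b=\sigma/\sqrt{\bar\kappa^2+\sigma^2}$. If $\gamma>\Gamma(b)$, some controller ensures $\E\|e_t\|^2\le C\mathrm{e}^{2\gamma t}\|e_0\|^2$ for some $C$ and all $t,\omega,e_0$. If $\gamma<\Gamma(b)$, none does.
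\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

The proofs of Theorems~\ref{th:main} and~\ref{th:linear} do not use invertibility of $\theta$. They therefore cover any sequence $(A_t,B_t)_{t\ge0}$ with $A_t$, $A_t^{-1}$, $B_t$ and $(B_t^\top B_t)^{-1}$ bounded, with $\Omega$ the closure of its shifts. For stability that is uniform in the initial time, part (b) answers the question in \cite[Remark~15]{diwadkar}. The necessary condition of that paper corresponds to taking all unstable modes in \eqref{eq:budget} and replacing $r_W$ by $m$.

For constant $\beta<1$ and uniform exploration, $\kappa_t=1+\beta\pi_t$ gives $b=\beta/\sqrt{3+\beta^2}<\beta$. Mean-square stability during such exploration therefore does not certify the constraint. On the other hand, independent signs with $\Pr(\pi_t=-1)=(1+\beta)/2$ give $b=\beta$. A biased coin already imposes the worst-case limit.

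\section{Conclusions and Future Work}

We determined which continuous relative constraints allow uniform local exponential tracking of a known plant along previewed references, whatever the residual agent does. At each sample, every input direction that reaches a family of modes offsets $\log(1/\beta)$ of its expansion. A constraint is admissible exactly when this outweighs the expansion of every family on average.

For nonlinear plants the result is local, and the radius and overshoot in Theorem~\ref{th:main} may deteriorate near the limit. It says nothing about the quality of the learned policy. If each physical actuator has its own multiplier, or if the reference cannot be previewed, the condition $\Gamma(\beta)<0$ remains necessary, but we do not claim that it is sufficient. Those two cases are natural next problems.

\appendices

\section{Ingredients from ergodic theory}\label{app:erg}

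The function $\log\Delta$ is continuous, $r\ge0$ is lower semicontinuous, and $\ell\ge0$ is continuous. Hence $\varphi$ is bounded and upper semicontinuous. Write $\varphi_N=\sum_{t<N}\varphi\circ T^t$. The following fact is standard \cite{jenkinson}.

\begin{lemma}\label{lem:opt}
On each $X_k$, the supremum of $\int\varphi\,d\nu$ over invariant probability measures is attained at an ergodic measure. It is at most $N^{-1}\max\varphi_N$ for each $N$, and equals $\lim_NN^{-1}\max\varphi_N$.
\end{lemma}
\begin{proof}
Invariance gives $\int\varphi\,d\nu=N^{-1}\int\varphi_N\,d\nu$. Conversely, take the empirical measures of orbit segments that maximize $\varphi_N$, along a subsequence realizing $\limsup N^{-1}\max\varphi_N$. A weak limit point is invariant. By upper semicontinuity, its integral of $\varphi$ is at least this limsup. Ergodic decomposition gives an ergodic maximizer.
\end{proof}

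Let $\Xi_t=A(\omega_{t-1})^{-\top}\cdots A(\omega_0)^{-\top}$. We use the two-sided Oseledets theorem \cite{arnold} in the following form. For ergodic $\mu$ and almost every $\omega$ there is a measurable splitting $\R^n=\bigoplus_iE_i(\omega)$ with $A(\omega)^{-\top}E_i(\omega)=E_i(\theta\omega)$. It satisfies $t^{-1}\log\|\Xi_t\xi\|\to-\lambda_i$ uniformly on the unit sphere of $E_i(\omega)$. The projections of the splitting at $\omega_t$ have norms $\mathrm{e}^{o(t)}$. We include a proof of a known consequence.

\begin{lemma}\label{lem:split}
Let $\nu$ be a $T$-invariant probability measure whose projection to $\Omega$ is ergodic. Then $W=\bigoplus_i(W\cap E_i(\omega))$ for $\nu$-almost every $(\omega,W)$, and
\begin{equation}\label{eq:vol}
\int\log\Delta\,d\nu=\sum_i\lambda_i\int\dim\bigl(W\cap E_i(\omega)\bigr)\,d\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $V_i=E_1\oplus\dots\oplus E_i$ and $V_0=\{0\}$. Let $W_i^\sharp$ be the projection of $W\cap V_i$ to $E_i$ along $V_{i-1}$, and $W^\sharp=\bigoplus_iW_i^\sharp$. This construction commutes with $T$. There is a linear bijection $H:W^\sharp\to W$ with $H\xi-\xi\in V_{i-1}$ for $\xi\in W_i^\sharp$.

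Vectors in $V_{i-1}$ have smaller exponents under $\Xi_t$ than those in $E_i$, and the projections grow subexponentially. Hence $\|\Xi_t(H\xi-\xi)\|/\|\Xi_t\xi\|\to0$ uniformly over nonzero $\xi\in W^\sharp$. The bounded function $\operatorname{dist}(W,W^\sharp)$ thus tends to zero along almost every orbit. Its integral is invariant under $T$, so it vanishes almost everywhere.

For a subspace that splits in this way, the same estimates show that $\Xi_t$ multiplies its volume by $\exp(-t\sum_i\lambda_i\dim(W\cap E_i)+o(t))$. This factor is the reciprocal of $\prod_{j<t}\Delta\circ T^j$. Bounded convergence gives \eqref{eq:vol}.
\end{proof}

\section{Growth rate of the Riccati recursion}\label{app:ric}

We extend \eqref{eq:ric} to $P\succeq0$ by
\begin{equation}\label{eq:var}
\|x\|_{\cR_\omega(P)}^2=\beta^2\|Ax\|_P^2+(1-\beta^2)\min_u\|Ax+Bu\|_P^2 .
\end{equation}
This formula gives three properties.
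\begin{enumerate}
\item[(R1)] $\cR_\omega$ is monotone and positively homogeneous.
\item[(R2)] $\beta^2A^\top PA\preceq\cR_\omega(P)\preceq A^\top PA$.
\item[(R3)] If $\omega^j\to\omega$, $P^j\to P$ and $\cR_{\omega^j}(P^j)\to\tilde P$, then $\tilde P\preceq\cR_\omega(P)$.
\end{enumerate}
For (R3), bound the minimum by its value at a fixed $u$, pass to the limit, and then minimize over $u$.

Let $\pdet$ denote the product of the nonzero eigenvalues.

\begin{lemma}\label{lem:det}
If $P\succeq0$ has range $W'=A(\omega)^{-\top}W\neq\{0\}$, then $\cR_\omega(P)$ has range $W$ and
\[
\pdet\cR_\omega(P)=\mathrm{e}^{2\varphi(\omega,W)}\pdet P .
\]
\end{lemma}
\begin{proof}
Write $P=ZZ^\top$, where the $k$ columns of $Z$ are a basis of $W'$. Let $\Pi$ be the orthogonal projector of $\R^k$ onto the range of $Z^\top B$. Its rank is $r=r(\omega,W)$. By \eqref{eq:var},
\[
\cR_\omega(P)=A^\top Z\bigl(I-(1-\beta^2)\Pi\bigr)Z^\top A .
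\]
The middle factor is positive definite with determinant $\beta^{2r}$. So the range is $W$, and the product of the nonzero eigenvalues is $\beta^{2r}\det(Z^\top AA^\top Z)=\beta^{2r}\Delta^2\det(Z^\top Z)$.
\end{proof}

Put $\cR_\omega^N=\cR_{\omega_0}\circ\dots\circ\cR_{\omega_{N-1}}$ and $P_N(\omega)=\cR^N_\omega(I)$, with $P_0=I$. For $P\succ0$, write its eigenvalues as $\mathrm{e}^{2g_i(P)}$ with $g_1\ge\dots\ge g_n$, and set $\bar g_k=(g_1+\dots+g_k)/k$. By (R2), the Courant--Fischer theorem and compactness of $\Omega$, there is $C_0$ such that
\begin{equation}\label{eq:step}
|g_i(\cR_\omega(P))-g_i(P)|\le C_0\quad\text{for all }i,\ \omega,\ P\succ0 .
\end{equation}

The next lemma transfers the determinant identity, as an inequality, to a well separated group of leading eigenvalues.

\begin{lemma}\label{lem:gap}
Fix $L\ge1$, $\varepsilon>0$, $1\le k<n$ and $D\ge0$. There is $G>0$ with the following property. If $\omega\in\Omega$, $P\succ0$, and $\tilde P=\cR_\omega^L(P)$ satisfies
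\[
g_1(\tilde P)-g_k(\tilde P)\le D,\qquad g_k(\tilde P)-g_{k+1}(\tilde P)\ge G,
\]
then
\begin{equation}\label{eq:gap}
\bar g_k(\tilde P)\le\bar g_k(P)+\frac1k\max_{X_k}\varphi_L+\varepsilon .
\end{equation}
For $k=n$, \eqref{eq:gap} holds for all $\omega$ and $P\succ0$.
\end{lemma}
\begin{proof}
The case $k=n$ follows from Lemma~\ref{lem:det}. For $k<n$, suppose the claim fails for $G=j$ at $(\omega^j,P^j)$, for every $j\ge1$. By homogeneity we may take $g_1(P^j)=0$. Then \eqref{eq:step} gives
\[
g_k(P^j)\ge-D-2LC_0,\qquad g_{k+1}(P^j)\le-j+2LC_0 .
\]
Pass to a subsequence along which $\omega^j\to\omega$, $P^j\to P$, and all $L$ successive iterates converge. The limit $P$ has rank exactly $k$. Applying (R3) and (R1) at each step shows that $\lim\tilde P^j\preceq\cR_\omega^L(P)$.

Let $W$ be the range of $\cR_\omega^L(P)$. By Lemma~\ref{lem:det}, $\dim W=k$, and the product of the $k$ largest eigenvalues of $\lim\tilde P^j$ is at most $\mathrm{e}^{2\varphi_L(\omega,W)}\pdet P$. Eigenvalues are continuous, so
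\[
\limsup_j\bigl(\bar g_k(\tilde P^j)-\bar g_k(P^j)\bigr)\le\varphi_L(\omega,W)/k .
\]
This contradicts the failure of \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{th:growth}
Let $\Gamma=\Gamma(\beta)$. For every $\gamma>\Gamma$ there is $C$ such that, for all $N$,
\begin{equation}\label{eq:growth}
\mathrm{e}^{2\Gamma N}\le\max_\omega\|P_N(\omega)\|\le C\mathrm{e}^{2\gamma N}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $(\omega,W)\in X_k$, and let $P\preceq I$ be the orthogonal projector onto the subspace in $T^N(\omega,W)$. By Lemma~\ref{lem:det}, $\cR^N_\omega(P)$ has $k$ nonzero eigenvalues with product $\mathrm{e}^{2\varphi_N(\omega,W)}$. Since $P_N(\omega)\succeq\cR_\omega^N(P)$, we get $g_1(P_N(\omega))\ge\varphi_N(\omega,W)/k$. Maximize over $k$ and $(\omega,W)$, and use Lemma~\ref{lem:opt}.

\emph{Upper bound.} Let $\varepsilon=(\gamma-\Gamma)/2$. By Lemma~\ref{lem:opt} there is $L$ with
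\[
\frac1k\max_{X_k}\varphi_L\le L(\Gamma+\varepsilon),\qquad k=1,\dots,n .
\]
Define $c_1=0$ and, recursively,
\[
c_{k+1}=(k+1)c_k+G_k,
\]
where $G_k$ is given by Lemma~\ref{lem:gap} for $L,\varepsilon,k$ and $D=kc_k$. Consider the potential
\[
\Psi(P)=\max_{1\le k\le n}\bigl(\bar g_k(P)+c_k\bigr).
\]
Let $\tilde P=\cR^L_\omega(P)$ with $P\succ0$, and let $k$ attain the maximum in $\Psi(\tilde P)$. We check the hypotheses of Lemma~\ref{lem:gap} for this $k$, writing $g_i=g_i(\tilde P)$.

Comparison with the index $1$ gives $g_1\le\bar g_k+c_k$. Hence
\[
g_1-g_k\le\sum_{i\le k}(g_1-g_i)=k(g_1-\bar g_k)\le kc_k .
\]
If $k<n$, comparison with the index $k+1$ gives
\[
\bar g_k-g_{k+1}\ge\bar g_k-\bar g_{k+1}\ge c_{k+1}-c_k .
\]
Since $g_k\ge g_1-kc_k\ge\bar g_k-kc_k$, it follows that
\[
g_k-g_{k+1}\ge c_{k+1}-(k+1)c_k=G_k .
\]
Thus \eqref{eq:gap} holds in every case, and
\[
\Psi(\tilde P)\le\bar g_k(P)+c_k+L(\Gamma+\varepsilon)+\varepsilon\le\Psi(P)+L\gamma .
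\]
Now $g_1\le\Psi$ and $\Psi(I)=c_n$. Iteration gives $g_1(P_{jL}(\omega))\le c_n+jL\gamma$ for all $j$ and $\omega$. The remaining fewer than $L$ steps are covered by \eqref{eq:step}.
\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:linear}}\label{app:main}

We first show that $\cR_\omega$ is the exact value of one step of the linearized game.

\begin{lemma}\label{lem:step}
Let $P\succ0$, $K=K_\omega(P)$, $y=BKx$ and $z=Ax-y$. Then
\begin{align}
\|x\|^2_{\cR_\omega(P)}&=\|z\|_P^2+\beta^2\|y\|_P^2,\label{eq:zy}\\
\|Ax+Ba\|_P^2&=\|z\|_P^2+\|y+Ba\|_P^2\label{eq:pyth}
\end{align}
for every $a$. For every $u$,
\begin{equation}\label{eq:adv}
\max_{\pi=\pm1}\|Ax+(1+\beta\pi)Bu\|_P\ge\|x\|_{\cR_\omega(P)} .
\end{equation}
For $u=-Kx$ and $\|Bv\|_P\le\beta\|Bu\|_P$,
\begin{equation}\label{eq:def}
\|Ax+B(u+v)\|_P\le\|x\|_{\cR_\omega(P)} .
\end{equation}
\end{lemma}
\begin{proof}
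The vector $y$ is the $P$-orthogonal projection of $Ax$ onto the range of $B$. This gives \eqref{eq:pyth}, then \eqref{eq:zy} by \eqref{eq:var}, and then \eqref{eq:def}. For \eqref{eq:adv}, put $y_\pm=y+(1\pm\beta)Bu$. Then
\[
\tfrac{1+\beta}2\,y_--\tfrac{1-\beta}2\,y_+=\beta y,
\]
so one of $y_\pm$ has norm at least $\beta\|y\|_P$.
\end{proof}

By the \emph{linear game} we mean
\[
x_{t+1}=A(\omega_t)x_t+(1+\beta(\omega_t)\pi_t)B(\omega_t)u_t,
\]
with $u_t$ chosen before $\pi_t$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Suppose \eqref{eq:rate} holds. Fix $\omega$, $N$ and a unit vector $x_0$, and start from $e_0=\eta x_0$ with $0<\eta\le\delta$. For each word $(\pi_0,\dots,\pi_{t-1})\in\{\pm1\}^t$ with $t\le N$, the vectors $e_t/\eta$ and $u_t/\eta$ are determined and bounded uniformly in $\eta$. There are finitely many words, so all these vectors converge along a sequence $\eta\to0$.

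By differentiability of $F$ and continuity of $\beta$, the limits form a strategy in the linear game, with $\|x_N\|\le C\mathrm{e}^{\gamma N}$ for every word. By \eqref{eq:adv}, the signs can be chosen successively so that $\|x_t\|_{P_{N-t}(\omega_t)}$ never decreases. Hence $\|x_0\|_{P_N(\omega)}\le C\mathrm{e}^{\gamma N}$. This holds for all $x_0$, $\omega$ and $N$, so $\Gamma\le\gamma$ by \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Choose $\mathrm{e}^\Gamma<\rho_0<\rho<\mathrm{e}^\gamma$.

\emph{The matrices $Q_j$ are bounded.} By \eqref{eq:growth} there is $L$ with $P_L\preceq\rho_0^{2L}I$ on $\Omega$. In the linear game, at time $t=jL+i$ with $0\le i<L$, use
\[
u_t=-K_{\omega_t}\bigl(P_{L-i-1}(\omega_{t+1})\bigr)x_t .
\]
By \eqref{eq:def}, $\|x_t\|_{P_{L-i}(\omega_t)}$ does not increase within a block, so $\|x_{(j+1)L}\|\le\rho_0^L\|x_{jL}\|$. The matrices $P_0,\dots,P_L$ are uniformly positive definite. Hence $\|x_t\|\le C\rho_0^t\|x_0\|$ for all $t$ and $(\pi_t)$.

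On the other hand, \eqref{eq:adv}, \eqref{eq:Q} and induction show that against any strategy the agent can force
\[
\sum_{t<j}\rho^{-2t}\|x_t\|^2\ge\|x_0\|^2_{Q_j(\omega)} .
\]
Therefore $I\preceq Q_j(\omega)\preceq cI$ for some $c>1$ and all $j,\omega$.

\emph{A finite horizon suffices.} We use a value iteration estimate in the style of \cite{lincoln}. Let $\zeta_j=(1-1/c)^j$. We claim that $Q_j\succeq(1-\zeta_j)Q_{j+1}$ on $\Omega$. This holds for $j=1$. If it holds for $j$, then (R1) gives
\[
Q_{j+1}\succeq I+(1-\zeta_j)(Q_{j+2}-I)\succeq(1-\zeta_{j+1})Q_{j+2},
\]
where the last step uses $I\succeq Q_{j+2}/c$. Choose $N$ with $c\zeta_N\le1$. Then $Q_{N+1}-I\preceq Q_N$, so $Q=Q_N$ satisfies
\begin{equation}\label{eq:lyap}
\cR_\omega\bigl(Q(\theta\omega)\bigr)\preceq\rho^2Q(\omega).
\end{equation}

\emph{The nonlinear loop.} The gain in \eqref{eq:ctrl} is bounded, and $S$ is bounded and uniformly positive definite. Thus $u_t$ and $v_t$ are $O(\|e_t\|)$. Apply Lemma~\ref{lem:step} with $P=Q(\omega_{t+1})$ and $x=e_t$. By \eqref{eq:zy}, \eqref{eq:pyth} and \eqref{eq:lyap},
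\begin{align*}
&\|Ae_t+B(u_t+v_t)\|_P\le\bigl(\|z\|_P^2+\beta(\omega_t,e_t)^2\|y\|_P^2\bigr)^{1/2}\\
&\qquad\le\rho\|e_t\|_{Q(\omega_t)}+|\beta(\omega_t,e_t)-\beta(\omega_t)|\,\|y\|_P .
\end{align*}
The last term and the linearization error of $F$ are $o(\|e_t\|)$, uniformly on $\Omega$. So there is $\delta_1>0$ such that $\|e_t\|_{Q(\omega_t)}\le\delta_1$ implies
\[
\|e_{t+1}\|_{Q(\omega_{t+1})}\le\mathrm{e}^\gamma\|e_t\|_{Q(\omega_t)}+\sqrt c\,\|w_t\| .
\]
With $\delta=(1-\mathrm{e}^\gamma)\delta_1/\sqrt c$, the premise holds for all $t$ by induction. Summing the geometric series gives \eqref{eq:iss}. The choice $v_t=\beta(\omega_t,e_t)\pi_tu_t$, $w_t=0$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
(a) The $o(\|e_t\|)$ terms above now vanish, so \eqref{eq:iss} holds globally. For sufficiency, take $w_t=\beta\pi_tBu^{\rm r}$.

For necessity, start from $e_0=x_0/\eta$ with $\|x_0\|=1$. The assumed bound makes $\eta e_t$ bounded as $\eta\to0$. So is $\eta u_t$, because on the branch $\pi_t=1$ we have $(1+\beta)Bu_t=e_{t+1}-Ae_t-\beta Bu^{\rm r}$, and $B$ has rank $m$. Subsequential limits form a strategy in the linear game with $\|x_N\|\le C\mathrm{e}^{\gamma N}$. As in Theorem~\ref{th:main}(a), $\Gamma\le\gamma$.

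(b) Define $\cR_\omega$ with $b$ in place of $\beta$. By \eqref{eq:pyth},
\begin{align*}
\E\|Ax+\kappa Bu\|_P^2={}&\|z\|_P^2+\|y\|_P^2+2\bar\kappa\,y^\top PBu\\
&+(\bar\kappa^2+\sigma^2)\|Bu\|_P^2 .
\end{align*}
The minimum is attained at $u=-\bar\kappa Kx/(\bar\kappa^2+\sigma^2)$ and equals $\|z\|_P^2+b^2\|y\|_P^2=\|x\|^2_{\cR_\omega(P)}$. Conditioning step by step gives $\E\|e_N\|^2\ge\|e_0\|_{P_N(\omega)}^2$ for every controller, and \eqref{eq:growth} proves necessity. For sufficiency, use the minimizer with $P=Q(\omega_{t+1})$. By \eqref{eq:lyap}, $\E\|e_t\|^2_{Q(\omega_t)}\le\rho^{2t}\|e_0\|^2_{Q(\omega)}$.
\end{proof}

\section{Proof of Theorems \ref{th:modes} and \ref{th:mech}}\label{app:modes}

The first proof adapts the sum-and-intersection argument behind the Harder--Narasimhan filtration \cite{hn}.

\begin{proof}[Proof of Theorem~\ref{th:modes}]
A mode family defines an invariant measure on its graph. By \eqref{eq:vol}, its value in \eqref{eq:Gamma} is the quotient in \eqref{eq:modes}. It remains to find a maximizer of this form.

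Set $f=\varphi-\Gamma\dim W$ on the disjoint union of $X_0,\dots,X_n$, with $\Delta=1$ and $r=0$ on $X_0$. Then $\int f\,d\nu\le0$ for every invariant probability measure. Choose an ergodic $\nu$ on some $X_k$ with $\int f\,d\nu=0$ and $k$ as large as possible. By Lemma~\ref{lem:opt}, $k\ge1$. The projection $\mu$ of $\nu$ to $\Omega$ is ergodic.

Disintegrate $\nu$ into fibre measures $\nu_\omega$. As $\theta$ is invertible, $A(\omega)^{-\top}$ carries $\nu_\omega$ to $\nu_{\theta\omega}$ almost everywhere. Draw $\omega$ from $\mu$, and then $W$ and $\hat W$ independently from $\nu_\omega$. The laws $\nu_+$ of $(\omega,W+\hat W)$ and $\nu_\cap$ of $(\omega,W\cap\hat W)$ are $T$-invariant.

By Lemma~\ref{lem:split}, $W$ and $\hat W$ split along the spaces $E_i$. The dimension formula for sums and intersections, applied in each $E_i$, and \eqref{eq:vol} show that $\log\Delta$ and $\dim W$ have the same integrals under $\nu_++\nu_\cap$ as under $2\nu$. Moreover,
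\[
r(\omega,W+\hat W)+r(\omega,W\cap\hat W)\le r(\omega,W)+r(\omega,\hat W),
\]
because the image of an intersection lies in the intersection of the images. Since $\ell\ge0$,
\[
\int f\,d\nu_++\int f\,d\nu_\cap\ge2\int f\,d\nu=0 .
\]
Both terms on the left are nonpositive, so both vanish. Almost every ergodic component of $\nu_+$ then has zero integral too. Maximality of $k$ forces $\dim(W+\hat W)=k$, that is, $W=\hat W$ almost surely. Hence almost every $\nu_\omega$ is a point mass, and by Lemma~\ref{lem:split} these points form a mode family. The criterion \eqref{eq:budget} follows from Theorem~\ref{th:main}, since the maximum is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mech}]
Let $\Phi$ be the transition matrix of $\cA$ along $\omega$. Then
\[
A=\Phi(h,0),\qquad B=\int_0^h\Phi(h,s)\cB\,ds=h\cB(\omega)+o(h),
\]
so $B$ has rank $m$ for small $h$. Identify $\xi\in W$ with the solution of $\dot\xi=-\cA^\top\xi$ that starts there. With $I_t=[th,(t+1)h]$, the number $r_t=r(T^t(\omega,W))$ is the rank of the map
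\[
W\ni\xi\longmapsto\int_{I_t}\cB^\top\xi\,ds .
\]

\emph{Necessity.} We may assume $\chi(\mu)>0$. In class (i), apply \eqref{eq:budget} to $W=E_1$ and use $r_W\le\dim W$. In class (ii), apply it to the sum of the $E_i$ with $\lambda_i>0$ and use $r_W\le1$.

\emph{Sufficiency.} We will find $\tau>0$, independent of $\omega$ and $h\le\tau$, with the following property. Let $N=\lfloor\tau/h\rfloor$. For each mode family there is an integer $k_0\ge1$ such that, almost everywhere,
\begin{equation}\label{eq:count}
\Lambda_W\le k_0h\chi(\mu),\qquad\sum_{t<N}(k_0-r_t)^+\le nk_0 .
\end{equation}
Since $N\ge\tau/(2h)$, integration then gives $\int(k_0-r_W)^+d\mu\le Chk_0$ with $C=2n/\tau$. Under \eqref{eq:mech},
\[
\int r_W\ell\,d\mu\ge k_0\Bigl(\int\ell\,d\mu-Ch\max\ell\Bigr)>\Lambda_W,
\]
and Theorem~\ref{th:modes} applies.

\emph{Proof of \eqref{eq:count} in class (ii).} Take $k_0=1$, so that the first inequality is immediate. Fix a nonzero $\xi\in W$ and put $\psi=\xi^\top b_0$. Then $\psi^{(j)}=\xi^\top b_j$ for $j<n$. If $r_t=0$, then $\psi$ vanishes somewhere in the interior of $I_t$. If this happened for $n$ values of $t<N$, Rolle's theorem would give $s_j\in[0,\tau]$ with $\psi^{(j)}(s_j)=0$ for $0\le j<n$. So $\xi(0)$ would be orthogonal to the $n$ vectors $\Phi(0,s_j)b_j(\theta_{s_j}\omega)$. By compactness these are independent when $\tau$ is small, a contradiction.

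\emph{Proof of \eqref{eq:count} in class (i).} Use position and momentum coordinates, with $\xi=(\xi_q,\xi_p)$, and let $J$ be the standard symplectic matrix. Then $\cB^\top\xi=\xi_p$, the upper right block of $\cA$ is $M^{-1}$, and
\[
\cA J+J\cA^\top=-dJ,\qquad d\ge0 .
\]
For one degree of freedom this identity holds with the function $d=-\operatorname{tr}\cA\ge0$. Two adjoint solutions therefore satisfy $\frac{d}{ds}(\xi^\top J\hat\xi)=d\,\xi^\top J\hat\xi$. If both decay as $s\to\infty$, then $\xi^\top J\hat\xi\equiv0$.

Let $W_0$ be the sum of the $W_i$ with $\lambda_i>0$, or any line in $W$ if this sum is zero. Put $k_0=\dim W_0$. The first inequality in \eqref{eq:count} holds, and in either case
\begin{equation}\label{eq:iso}
\xi_q^\top\hat\xi_p\equiv\xi_p^\top\hat\xi_q\qquad\text{for }\xi,\hat\xi\in W_0 .
\end{equation}
Let $Z_t=\{\xi\in W_0:\int_{I_t}\xi_p\,ds=0\}$. Then $(k_0-r_t)^+\le\dim Z_t$. We show that the spaces $Z_t$, $t<N$, are almost orthogonal for the inner product
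\[
\langle\xi,\hat\xi\rangle=\xi_q(0)^\top M_0^{-1}\hat\xi_q(0)+\xi_p(0)^\top\hat\xi_p(0),
\]
where $M_0$ is the inertia at $s=0$. This is a sampled form of the classical count of conjugate points on a short interval. Below, $o(1)$ refers to $\tau\to0$ and is uniform in all other quantities.

Let $\xi\in Z_t$ be a unit vector, and let $s_t$ be the midpoint of $I_t$. Since $\dot\xi$ is bounded and $\xi_p$ has zero mean on $I_t$, we have $\xi_p=O(\tau)$ on $[0,\tau]$. The adjoint equation then gives $\dot\xi_p=-M_0^{-1}\xi_q(0)+o(1)$. Averaging $\xi_p(s)-\xi_p(s')$ over $s'\in I_t$ yields
\[
\xi_p(s)=-(s-s_t)M_0^{-1}\xi_q(0)+o(1)\bigl(|s-s_t|+h\bigr).
\]
The same expansion holds for a unit vector $\hat\xi\in Z_{t'}$ with $t'\ne t$. Insert both in \eqref{eq:iso} at $s=s_t$ and divide by $|s_t-s_{t'}|\ge h$. This gives $\xi_q(0)^\top M_0^{-1}\hat\xi_q(0)=o(1)$, and hence $\langle\xi,\hat\xi\rangle=o(1)$.

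Choose an orthonormal basis of each $Z_t$. For small $\tau$, any $k_0+1$ of these vectors would have an invertible Gram matrix, which is impossible in $W_0$. Thus $\sum_{t<N}\dim Z_t\le k_0$, proving \eqref{eq:count}.

\emph{Constant constraints.} Take $h_0<1/C$. The two conditions give
\[
h\chi^*\le\log(1/\beta^*)\le h\chi^*/(1-Ch).
\]
Averaging an ergodic measure of $\theta_h$ over one sampling interval gives an ergodic measure of the flow with the same exponents. Conversely, almost all $\theta_h$-ergodic components of an ergodic measure of the flow share its exponents. So $\chi^*$ does not depend on $h$, and \eqref{eq:first} follows.
\end{proof}

\end{document}
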